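# The Steiner triple covering problems are hard for branch and cut

Claude

*Autonomous unpublished manuscript*

Avis showed that a series of set covering problems on $n=3^k$ variables, arising from Steiner triple systems, is hard for branching on single variables. We prove a lower bound on the same series for branch and cut. The algorithms work in the original variables and fathom by linear programming. They may branch on arbitrary split disjunctions, use orbital branching, and add split cuts, with coefficients of any size. Every such algorithm needs $2^{\Omega(n^{1/1300})}$ steps. For fixed $0<\varepsilon<1$ and large $n$, it needs $2^{n^{\varepsilon^2/12}}$ steps merely to prove that every cover has more than $n-n^{1-\varepsilon}$ elements. Thus these methods have no short proof of the cap set theorem, with any exponent.

*Key words:* Set-covering Problem, Branch and Cut, Stabbing Planes, Lower Bounds, Steiner Triple Systems, Cap Sets.

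## 1. Introduction

Fulkerson, Nemhauser and Trotter [12] proposed two small covering problems, built from Steiner triple systems, as tests for integer programming codes. Avis [2] considered an infinite series $A_n$ of such problems. He proved that an algorithm which branches on single variables, and fathoms by linear programming or dominance, creates at least $2^{\sqrt{2n/3}}$ partial solutions. He offered the series as a test for later techniques.

Three such techniques are cuts generated throughout the search, branching on general inequalities, and the use of symmetry. With the last two, Ostrowski et al. [18] solved the instances having 135 and 243 variables. Avis's argument applies to none of the three.

In this note we show that the series defeats all three together, in the model of Section 3. It is hard even to certify a bound far from the optimum. The complement of a cover is a cap set, and Ellenberg and Gijswijt [9] proved that cap sets have $o(n^{12/13})$ points. We show that certifying any bound $n^{1-\varepsilon}$ takes $2^{n^{\Omega(\varepsilon^2)}}$ steps. A polynomial number of steps cannot even certify a bound below $n\exp(-C\sqrt{\log n\log\log n})$. This resembles the size of Behrend's progression-free sets of integers [5], although no cap sets of this size exist.

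Branching on general split disjunctions is also known as the Stabbing Planes proof system [4]. Lower bounds for it on problems with exponentially many constraints appear in [6, 8]. For compact problems, the interpolation method gives bounds for cutting planes (Pudlák [19]), for split cuts (Dash [7]), and for general branching with small coefficients (Fleming et al. [11]). The closest work is that of Gläser and Pfetsch [14], who allow arbitrary coefficients and treat clique-colouring systems and random formulas of logarithmic width. For $A_n$ itself, Faenza et al. [10] study the first round of several lift-and-project hierarchies. We know of no earlier superpolynomial bound for $A_n$ with general disjunctions, or even with Chvátal–Gomory cuts alone.

Interpolation divides the variables into two parts. This is of little direct use here, since a set more than twice as large as any cap already contains a triple within one part. Instead we construct objects that a given proof cannot distinguish from caps. We show that many of them, lying in parallel flats, can be merged at a small cost in density, and we repeat the merging until the whole space is reached.

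Several ingredients are borrowed. From [14] we take the idea of keeping the branching directions and Farkas multipliers while changing the right-hand sides, with special treatment of the smaller subtree. Lemma 4 adapts an argument for ordered families from [13] (see [15] for many parties), using the maximal kernel device of sunflower theory [1]. The avoidance of small sets follows Haken and Cook [16] and Jukna [17]. The repeated merging, and the independence argument that makes each merging cheap, appear to be new.

## 2. The problems

Let $V=\mathbb F_3^k$ and $n=3^k$. A *line* is a set of three distinct points with sum zero, and a *flat* is a coset of a subspace. The tripling construction in [2] produces exactly the incidence matrix $A_n$ of lines against points. With $e$ the vector of ones, the problem is
$$w(A_n)=\min\{e\cdot x:\ A_nx\ge e,\ x\in\{0,1\}^V\}.\tag{1}$$
We substitute $y=e-x$ and put
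$$P=\{y\in[0,1]^V:\ A_ny\le 2e\}.$$
The integer points of $P$ are the *caps*, the sets containing no line. The largest cap has size $a(n)=n-w(A_n)$. The following properties will be needed.

**(P1)** Two points lie on exactly one line. A flat containing both contains the line.

**(P2)** Let a flat be partitioned into $t$ parallel flats $U_1,\dots,U_t$. Each of its lines lies in one part or meets three parts. For each $i$ there are $(t-1)/2$ pairs of other parts that share a line with $U_i$.

**(P3)** (Ellenberg and Gijswijt [9].) $a(n)=O(2.756^k)$. As $2.756<3^{12/13}$, we have $a(n)=o(n^{12/13})$.

**(P4)** A Steiner triple system on $n$ points has at most $n^{\log_2(n+1)}$ automorphisms.

For (P4), observe that adjoining a point to a subsystem of order $r$ generates one of order at least $2r+1$. So the system has a generating set of at most $\log_2(n+1)$ points, and their images determine the automorphism.

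## 3. Branch and cut algorithms

An algorithm *proves the bound* $s$ if it establishes $a(n)<s$ as follows. It keeps a list of subproblems. Each consists of the system $y\in P$, $e\cdot y\ge s$, a set of branching inequalities, and a set of cuts. At the start there is one subproblem, with both sets empty. A step is one of the following, where $\pi$ is any integer vector and $\beta$ is any integer.

(1) (Branching). Choose a subproblem and a group $\Gamma$ of automorphisms that permutes its branching inequalities. Replace it by two subproblems. The first receives the additional inequality $\pi\cdot y\ge\beta+1$. The second receives $(\gamma\pi)\cdot y\le\beta$ for all $\gamma\in\Gamma$.

(2) (Cutting). Let $Q$ be the polyhedron defined by some of the inequalities of a subproblem. Choose a rational inequality valid for both $Q\cap\{\pi\cdot y\le\beta\}$ and $Q\cap\{\pi\cdot y\ge\beta+1\}$. Add it as a cut to any subproblems that contain the inequalities defining $Q$.

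(3) (Bounding). Delete a subproblem that has no real solution.

The bound is proved when the list is empty. With $\Gamma$ trivial, Step 1 is branching on a general disjunction. Otherwise it is the constraint orbital branching used in [18]. Step 2 includes Chvátal–Gomory, Gomory mixed-integer and single-variable lift-and-project cuts, of any rank, and a cut may be reused freely.

An algorithm that solves (1) by such steps, fathoming against an incumbent solution, also proves the bound $s=a(n)+1$. Indeed, adding $e\cdot y\ge a(n)+1$ keeps every cut valid and makes every fathomed subproblem empty. The model does not include elimination by dominance, new variables, or semidefinite bounds.

A *tree proof* of the bound $s$ is a proof that uses only Step 3, and Step 1 with $\Gamma$ trivial. It is a binary tree with a pair $(\pi_v,\beta_v)$ at each internal node $v$.

**Lemma 1.** *If an algorithm proves the bound $s$ in $N$ steps, and $M$ is the number of automorphisms, then there is a tree proof of this bound with at most $4M^2N^2$ leaves.*

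**Proof.** A cut can be replaced by two ordinary branchings, as in [3, 4]. Scale it to $\alpha\cdot y\le\alpha_0$ with $\alpha$ integral, and branch on $(\alpha,\lfloor\alpha_0\rfloor)$. The side that violates the cut is disposed of by branching on $(\pi,\beta)$. Hence each deleted subproblem can be refuted from its base system and branching inequalities by at most $2N$ ordinary branchings. The same holds for its image under any automorphism.

Let $\mathcal C(X)$ be the set of branching inequalities of a subproblem $X$. We grow a tree in which some nodes carry tags $(\tau,X)$, with $\tau$ an automorphism. The path to such a node will contain $\tau\mathcal C(X)$. The root is tagged with the identity and the initial subproblem.

A tagged node whose path contains both sides of a disjunction is a leaf. Otherwise we expand it. If $X$ was deleted, we attach the refutation just described. If $X$ was split into $X'$ and $X''$ by Step 1, we branch on $(\tau\gamma\pi,\beta)$ for each $\gamma\in\Gamma$ in turn, always continuing on the side $\le$. Each side $\ge$ receives the tag $(\tau\gamma,X')$, and the last side $\le$ receives $(\tau,X'')$. Since $\gamma\mathcal C(X)=\mathcal C(X)$, the tagged systems increase along every path.

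Suppose two nodes have the same tag. Neither is an ancestor of the other. Where their paths separate, one takes a side $\ge$, and this inequality belongs to the common tagged system. The path to the other node therefore contains both sides of that disjunction. So each of the at most $MN$ tags is expanded at most once, and there are at most $MN(M+2N)+1\le4M^2N^2$ leaves. ∎

## 4. The main result

**Theorem 1.** *Suppose that the bound $s$ for $A_n$ has a tree proof with at most $2^\lambda$ leaves, where $\lambda\ge\max(6,\log_2n)$ is an integer. If $b$ and $L$ are positive integers with*
$$3^b\ge1600\lambda^4,\qquad \tfrac12\,bL(L+1)\ge k,$$
*then $s>3^{-bL}n$.*

**Corollary.** *Consider algorithms of the type described in Section 3, and let $n$ be sufficiently large.*

(a) *Solving* (1) *requires at least $2^{n^{1/1300}/13}$ steps.*

(b) *For fixed $0<\varepsilon<1$, proving the bound $n^{1-\varepsilon}$ requires at least $2^{n^{\varepsilon^2/12}}$ steps.*

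(c) *For fixed $c$, a bound $s$ proved in at most $2^{(\log n)^c}$ steps satisfies $s\ge n\exp(-C\sqrt{\log n\log\log n})$, where $C$ depends only on $c$.*

**Proof.** By Lemma 1 and (P4), a proof in $N$ steps allows us to take $\lambda=2\log_2N+O(\log^2n)$.

Fix $L$ and put $b=\lceil 2k/(L(L+1))\rceil$. Then $3^{-bL}n>3^{-L}n^{1-2/(L+1)}$. If $s\le 3^{-L}n^{1-2/(L+1)}$, Theorem 1 forces $1600\lambda^4>3^b\ge n^{2/(L(L+1))}$. For large $n$ this gives
$$\log_2N\ge\tfrac1{13}\,n^{1/(2L(L+1))}.$$
For (a), take $L=25$ and use (P3). For (b), take $L=\lfloor2/\varepsilon\rfloor$, so that $2/(L+1)<\varepsilon$ and $2L(L+1)<12/\varepsilon^2$.

For (c), take the least $b$ with $3^b\ge1600\lambda^4$, and $L=\lceil\sqrt{2k/b}\,\rceil$. Then $b=O(\log\log n)$ and $bL\le\sqrt{2kb}+b$. ∎

Part (a) also holds for the system obtained by tripling any fixed Steiner system $k$ times, as in the series of orders $15,45,135,\dots$. Its points are partitioned into a fixed number of copies of $A_n$, so its caps have $o(n^{12/13})$ points. Lemma 1 applies unchanged, and setting $y=0$ outside one copy turns a tree proof for it into one for $A_n$.

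We turn to the proof of Theorem 1. The case $bL\ge k$ is trivial, since $s>a(n)\ge1$. A proof of one bound is also a proof of every larger bound. We may therefore suppose, for a contradiction, that $bL<k$ and that we have a tree proof of the bound $s=3^{k-bL}$. This tree is fixed from now on. Put $S=2^\lambda$.

Replacing $(\pi_v,\beta_v)$ by $(-\pi_v,-\beta_v-1)$ where necessary, we arrange that the side $\pi_v\cdot y\ge\beta_v+1$ contains at most half of the leaves below $v$. Call this side *light* and the other *heavy*. A path has fewer than $S$ edges, of which at most $\lambda$ are light.

Let $\ell$ be a leaf. For an ancestor $v$ of $\ell$, let $\beta_{\ell v}$ be $\beta_v$ if the path to $\ell$ takes the heavy side, and $\beta_v+1$ if it takes the light side. By Farkas' lemma there are multipliers $\sigma_{\ell v}$, non-negative for heavy sides and non-positive for light sides, such that $c_\ell=\sum_v\sigma_{\ell v}\pi_v$ satisfies
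$$c_\ell\cdot y>\sum_v\sigma_{\ell v}\beta_{\ell v}\qquad\text{whenever } y\in P,\ e\cdot y\ge s.\tag{2}$$
We fix these multipliers.

A *pseudo-cap* of weight $z$ on a set $R\subseteq V$ consists of an integer $\theta_v$ for each internal node, and a vector $y_\ell\in P$ for each leaf, such that $y_\ell$ vanishes outside $R$ and
$$e\cdot y_\ell=z,\qquad c_\ell\cdot y_\ell\le\sum_v\sigma_{\ell v}\theta_v.\tag{3}$$
A genuine cap $y$ gives a pseudo-cap, with $\theta_v=\pi_v\cdot y$ and $y_\ell=y$.

**Lemma 2.** *There is no pseudo-cap of weight $s$.*

**Proof.** Descend from the root, taking the heavy side at $v$ if $\theta_v\le\beta_v$. Otherwise $\theta_v\ge\beta_v+1$, and we take the light side. At the leaf $\ell$ so reached, $\sigma_{\ell v}\theta_v\le\sigma_{\ell v}\beta_{\ell v}$ for every ancestor $v$. Now (3) contradicts (2). ∎

Put $m=3^b$. Since $m^L<n\le m^{L(L+1)/2}$, there are subspaces $W_0\subseteq W_1\subseteq\dots\subseteq W_{L-1}=V$ with
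$$|W_0|=m^L,\qquad t_j:=|W_j|/|W_{j-1}|\le m^{L-j}.\tag{4}$$
The cosets of $W_0$ are called *columns*. There are $s$ of them.

A *$j$-sample* is a subset of a coset $U$ of $W_j$ having exactly $m^j$ points in each column of $U$. It is *successful* if it carries a pseudo-cap whose weight is the number of columns of $U$. Let $\delta_j$ be the largest proportion of unsuccessful $j$-samples in any one coset. A $0$-sample is a single point, which is a cap, so $\delta_0=0$.

**Lemma 3** (Merging). *For $1\le j\le L-1$ we have $\delta_j\le t_j\,(2\delta_{j-1}+2^{-\lambda^4})$.*

**Proof of Theorem 1.** By Lemma 3 and induction, $\delta_j\le(2^j-1)\,t_1\cdots t_j\,2^{-\lambda^4}$. Hence $\delta_{L-1}\le n^22^{-\lambda^4}<1$. Some $(L-1)$-sample therefore carries a pseudo-cap of weight $s$, contrary to Lemma 2. ∎

## 5. Proof of the merging lemma

Fix a coset $U$ of $W_j$. Let $U_1,\dots,U_t$ be the cosets of $W_{j-1}$ in $U$, where $t=t_j$. For every successful $(j-1)$-sample $R$, fix once and for all a pseudo-cap $(\theta_v(R),y_\ell(R))$ witnessing its success. Put
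$$K=2\lambda^2,\qquad D=100\lambda^4=25K^2,\qquad q=2/m,\qquad \eta=1/(8S).$$
The hypothesis on $b$ gives $qD\le\frac18$.

Let $B$ be a uniformly random $j$-sample in $U$. The sets $B_i=B\cap U_i$ are independent. By (4), any $r$ given points of $U_i$ all lie in $B_i$ with probability at most $t^{-r}$.

Let $\Omega_i$ be the family of $(j-1)$-samples contained in $B_i$. Any $r$ given points lie together in at most $m^{-r}|\Omega_i|$ of its members. Call $B$ *admissible* if at least half of the members of each $\Omega_i$ are successful. A random member of the random family $\Omega_i$ is a uniform $(j-1)$-sample. By Markov's inequality, $B$ is inadmissible with probability at most $2t\delta_{j-1}$.

We describe a deterministic procedure which, given an admissible $B$, either constructs the required pseudo-cap on $B$ or halts with an *overflow*. We then show that overflow is unlikely.

### Flowers

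A *flower* of rank $d$ in $\Omega_i$ is a pair $(\Phi,\rho)$, with $\Phi\subseteq\Omega_i$, such that:

(i) every member of $\Phi$ contains the *kernel* $\rho$;

(ii) each point outside $\rho$ lies in at most $q|\Phi|$ members;

(iii) $|\Phi|\ge\frac12(\eta/2)^d\,q^{|\rho|}\,|\Omega_i|$.

By (i), $|\Phi|\le(q/2)^{|\rho|}|\Omega_i|$. Together with (iii) this gives
$$|\rho|\le1+d(\lambda+4)\le K\qquad(d\le\lambda+1).\tag{5}$$

**Lemma 4.** *Let $(\Phi,\rho)$ be a flower of rank $d$, let $F\subseteq\Phi$ with $|F|\ge\frac12|\Phi|$, and let $f$ be a real function on $F$. For all but at most $\eta|F|$ members $R$ of $F$, there is a flower $(\Phi_f(R),\rho_f(R))$ of rank $d+1$ with*
$$\rho_f(R)\subseteq R,\qquad \Phi_f(R)\subseteq F,\qquad f\ge f(R)\ \text{ on }\Phi_f(R).$$

**Proof.** Suppose that the family $E$ of exceptions has more than $\eta|F|$ members. Write $E_\kappa$ for the family of its members containing $\kappa$. Choose $\kappa\supseteq\rho$ maximal subject to $|E_\kappa|\ge q^{|\kappa|-|\rho|}|E|$. Then $(E_\kappa,\kappa)$ satisfies (ii) by maximality. It satisfies (iii) with rank $d+1$, because $|E|\ge\frac12\eta|\Phi|$. A member of $E_\kappa$ minimizing $f$ is therefore not an exception, which is a contradiction. ∎

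### States and values

Sets $C_i\subseteq U_i$ $(1\le i\le t)$ are *compatible* if no line meets three of them. A point of $U_i$ is *blocked* by these sets if it lies on a line meeting two of the sets $C_{i'}$, $i'\ne i$.

A *state* consists of flowers $(\Phi_i,\rho_i)$ of rank at most $\lambda$, with compatible kernels, and families $F_i\subseteq\Phi_i$ of successful samples with $|F_i|\ge\frac12|\Phi_i|$. We write $\mathbf F=(F_1,\dots,F_t)$. By (ii) and $qD\le\frac18$:

$(*)$ At least $\frac14|\Phi_i|$ members of $F_i$ avoid any given set of at most $2D$ points outside $\rho_i$.

For a real function $f$ on successful samples and a set $\kappa\subseteq U_i$, define
$$\operatorname{val}(F_i,f,\kappa)=\min_{\substack{Y\subseteq U_i\setminus\kappa\\|Y|\le D}}\ \max\{f(R):R\in F_i,\ R\cap Y=\emptyset\},$$
where the maximum of the empty set is $-\infty$. Define also
$$\operatorname{Val}(\mathbf F,f)=\max\sum_i\operatorname{val}(F_i,f,\kappa_i),$$
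the maximum being over compatible sets $\kappa_i$ with at most $K$ points each.

In any state this value is finite, by $(*)$ with $\kappa_i=\rho_i$. It cannot increase when the families shrink. It is positively homogeneous in $f$, and it is an integer if $f$ takes integer values.

### A round

Given a state and two functions $f$ and $g$, a *round* consists of the following operations.

(R1) Remove from each $F_i$ the exceptions in Lemma 4 for $f$ and for $g$, leaving $F_i'$.

(R2) Let $(\kappa_1,\dots,\kappa_t)$ be the lexicographically first tuple attaining $\operatorname{Val}(\mathbf F',f+g)$. Set $C_i=\kappa_i$ for all $i$.

(R3) For $i=1,\dots,t$ in turn, let $Z_i$ be the set of points of $U_i$ blocked by the current sets $C_{i'}$. If $|Z_i\cap B_i|>D$, halt with an overflow at $i$. Otherwise choose $R_i\in F_i'$, disjoint from $Z_i$, that maximizes $f+g$. Enlarge $C_i$ to $\kappa_i\cup\rho_f(R_i)\cup\rho_g(R_i)$.

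All choices belonging to the index $i$ in (R1) and (R3) are made by fixed rules. These use only $B_i$, the $i$th part of the state, the functions $f,g$, and the set $Z_i$.

Operation (R1) removes at most $2\eta|\Phi_i|$ members. Each flower will start with $F_i=\Phi_i$ and will undergo at most $2S$ successive rounds. As $4\eta S=\frac12$, the condition $|F_i'|\ge\frac12|\Phi_i|$ always holds.

The sets $C_i$ remain compatible during (R3), because the new points lie in $R_i$ and are not blocked. In particular $Z_i$ is disjoint from $\kappa_i$. If there is no overflow, $Z_i\cap B_i$ is thus one of the sets $Y$ in the definition of $\operatorname{val}(F_i',f+g,\kappa_i)$. So $R_i$ exists, and
$$\operatorname{Val}(\mathbf F',f+g)\le\sum_i\bigl(f(R_i)+g(R_i)\bigr).\tag{6}$$

Since $qD<1$, some member of $\Phi_f(R_i)$ avoids any given $D$ points outside $\rho_f(R_i)$. Hence $\operatorname{val}(F_i,f,\rho_f(R_i))\ge f(R_i)$. The kernels $\rho_f(R_i)$ are compatible, and by (5) they have at most $K$ points each. Therefore $\sum_if(R_i)\le\operatorname{Val}(\mathbf F,f)$. The same holds for $g$, and (6) gives
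$$\operatorname{Val}(\mathbf F',f+g)\le\operatorname{Val}(\mathbf F,f)+\operatorname{Val}(\mathbf F,g).\tag{7}$$

### The integers at the internal nodes

We assign a state to every node of the tree. At the root, $F_i=\Phi_i$ is the family of successful members of $\Omega_i$, and $\rho_i=\emptyset$. These are flowers of rank $0$ because $B$ is admissible.

At an internal node $v$, perform a round with $f=\theta_v$ and $g=0$, and define the integer
$$\Theta_v=\operatorname{Val}(\mathbf F',\theta_v).$$
The heavy child keeps the same flowers, with the families $F_i'$. The light child receives the flowers $(\Phi_f(R_i),\rho_f(R_i))$, with $F_i=\Phi_f(R_i)$. The rank at a node is the number of light edges above it, so it is at most $\lambda$. The families shrink along every path.

Let $\ell$ be a leaf below $v$, and let $\mathbf G$ consist of subfamilies of the families at $\ell$. Then
$$\operatorname{Val}(\mathbf G,\sigma_{\ell v}\theta_v)\le\sigma_{\ell v}\Theta_v.\tag{8}$$
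On the heavy side, $\sigma_{\ell v}\ge0$ and $G_i\subseteq F_i'$, so (8) follows from the definition of $\Theta_v$. On the light side, $\sigma_{\ell v}\le0$ and $\theta_v\ge\theta_v(R_i)$ throughout $G_i$. The left side of (8) is then at most $\sigma_{\ell v}\sum_i\theta_v(R_i)$, and $\sum_i\theta_v(R_i)\ge\Theta_v$ by (6).

### The vectors at the leaves

Let $\ell$ be a leaf with ancestors $v_1,\dots,v_h$. Put $f_r=\sigma_{\ell v_r}\theta_{v_r}$ and $\Lambda=f_1+\dots+f_h$. Starting from the state at $\ell$, perform $h$ rounds. The $r$th uses $f=f_1+\dots+f_{r-1}$ and $g=f_r$. After each round keep the flowers and replace $\mathbf F$ by $\mathbf F'$. By (7), (8) and induction, the final families $\mathbf G$ satisfy
$$\operatorname{Val}(\mathbf G,\Lambda)\le\sum_v\sigma_{\ell v}\Theta_v.\tag{9}$$

Now let $Z_i$ be the set of points of $U_i$ blocked by the kernels $\rho_1,\dots,\rho_t$ of this state. It is disjoint from $\rho_i$. If $|Z_i\cap B_i|>D$ for some $i$, halt with an overflow at $i$.

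Otherwise, let $Y_i$ attain the minimum in $\operatorname{val}(G_i,\Lambda,\rho_i)$. Let $H_i$ be the family of members of $G_i$ that avoid $Y_i\cup Z_i$. By $(*)$, $|H_i|\ge\frac14|\Phi_i|$. Define
$$y_\ell^*=\sum_{i=1}^t\frac1{|H_i|}\sum_{R\in H_i}y_\ell(R).$$
This vector vanishes outside $B$, and its coordinate sum is the number of columns of $U$. For $R\in H_i$, (3) gives
$$c_\ell\cdot y_\ell(R)\le\Lambda(R)\le\operatorname{val}(G_i,\Lambda,\rho_i).$$
Averaging, summing over $i$ and using (9), we obtain $c_\ell\cdot y_\ell^*\le\sum_v\sigma_{\ell v}\Theta_v$.

It remains to check that $y_\ell^*\in P$. Its coordinates lie in $[0,1]$, and they vanish on the sets $Z_i$. Outside the kernels they are at most $4q\le\frac12$, by (ii).

A line not contained in $U$ has at most one point in $U$, so its constraint holds. For a line within one $U_i$, the constraint holds by convexity. By (P2), any other line meets three different parts. If two of its points lie in kernels, then the third is blocked and has coordinate zero. Otherwise its coordinates sum to at most $1+\frac12+\frac12$.

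Thus, in the absence of overflow, $(\Theta_v,y_\ell^*)$ is a pseudo-cap showing that $B$ is successful.

### The probability of overflow

Fix an index $i$, and condition on all the sets $B_{i'}$ with $i'\ne i$. The set $Z_i$ is tested at most $2S^2$ times: once at each internal node, and at most $S$ times at each leaf. These sets depend on $B_i$, but we show that they belong to a short list which does not.

For a given test, define its *record* to consist of:

- the three sets $\kappa_i$, $\rho_f(R_i)$, $\rho_g(R_i)$ from the round at each ancestor where the path to the test takes the light side;
- the set $\kappa_i$ of the current round, if the test belongs to a round.

We claim that the position of the test and its record determine $Z_i$. To see this, replay the computation for the indices $i'\ne i$ along the path from the root.

Operation (R1) for $i'$ uses only the data of $i'$. When a heavy side is taken, or an earlier round at a leaf is completed, the new state depends only on (R1). No information about the index $i$ is then needed.

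In the remaining rounds, the record supplies $\kappa_i$. The other sets chosen in (R2) form the lexicographically first tuple, compatible with $\kappa_i$, that maximizes
$$\sum_{i'\ne i}\operatorname{val}(F_{i'}',f+g,\kappa_{i'}).$$
They can therefore be recovered. In (R3), the index $i$ affects the others only through $C_i$. At a light ancestor, the record supplies both values of $C_i$. In the current round, $C_i=\kappa_i$ until $Z_i$ has been tested. At the final test of a leaf, $Z_i$ depends only on the other kernels, which have been recovered. This proves the claim.

A record contains at most $3\lambda+1$ sets, each with at most $K$ points. So, as $B_i$ varies, the sets $Z_i$ that are ever tested belong to a fixed list of length at most
$$2S^2(n+1)^{K(3\lambda+1)}\le2^{9\lambda^4}.$$
By (P1) and (P2), each set $Z$ on this list has at most $\frac12t(3K)^2$ points. Since $B_i$ is independent of the list,
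$$\Pr\bigl(|Z\cap B_i|>D\bigr)\le\binom{|Z|}{D}t^{-D}\le\Bigl(\frac{2.72\cdot4.5K^2}{D}\Bigr)^D<2^{-D}.$$

The probability that $B$ is admissible and the procedure halts with an overflow at $i$ is therefore at most $2^{9\lambda^4-100\lambda^4}\le2^{-\lambda^4}$. Summing over $i$, and adding the probability that $B$ is inadmissible, proves Lemma 3. ∎

## 6. An upper bound

The lower bounds of the Corollary have the right form, apart from the power of $n$ in the exponent.

**Theorem 2.** *For large $n$, the bound $a(n)+1$ has a tree proof with at most $2^{n^{12/13}}$ leaves. For fixed $0<\varepsilon\le\frac1{13}$ and large $n$, the bound $n^{1-\varepsilon}$ has a tree proof with at most $n\,2^{3n^{13\varepsilon}}$ leaves.*

**Proof.** For the first statement, branch on the variables in a fixed order. Stop when all are fixed, or when $a(n)+1$ of them equal one. Each leaf is infeasible and is determined by its set of ones. There are thus at most $(n+1)^{a(n)+1}$ leaves, and $a(n)\log n=o(n^{12/13})$ by (P3).

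For the second statement, let $r$ be the least power of $3$ with $r\ge n^{13\varepsilon}$. Partition $V$ into parallel flats of size $r$. For each flat $U$ in turn, branch on whether $\sum_{u\in U}y_u\le a(r)$. Dispose of the other side by enumerating the $2^r$ assignments on $U$. At the last node,
$$e\cdot y\le\frac nr\,a(r)<nr^{-1/13}\le n^{1-\varepsilon}.$$
The tree has at most $(n/r)2^r+1$ leaves, and $r<3n^{13\varepsilon}$. ∎

The least number of branch and cut steps needed to certify $w(A_n)$ is therefore $2^{n^{\Theta(1)}}$. We have not tried to optimize the exponent $1/1300$. For the algorithms that Avis considered, his bound remains the stronger one. We do not know whether $\varepsilon^2$ in the Corollary can be replaced by a constant multiple of $\varepsilon$, or whether part (b) holds for every Steiner triple system. Our proof depends on the nested partitions supplied by (P2).
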